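\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pre}{\mathrm{p}}
\newcommand{\down}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Class Diversity in Pre-training via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhao, Chen and Du, which bounds
the downstream excess risk of a representation pre-trained on one multi-class
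task. Their proof combines a vector contraction inequality, Dudley's entropy
integral and Sudakov's minoration. We replace all three by the
Sudakov--Fernique comparison inequality. The idea is to encode each loss vector
by points taken from the two classes being composed, so that distances shrink
by at most a constant factor. The resulting bound has small explicit constants,
and it has no term involving the size of the predictions.
\end{abstract}

\section{INTRODUCTION}

In pre-training, a representation is fitted on a large data set and then reused
on a task with few examples. For language models, the first stage is typically
one classification problem with many classes. \citet{zhao2023} analyzed this
setting. Their main theorem (Theorem~4.2 there) charges the complexity of the
representation class $\cH$ only to the $n$ pre-training samples, at a price set
by a diversity parameter $\nu$. The $m$ downstream samples pay only for the
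predictor placed on top.

The difficult step is a \emph{chain rule}, which bounds the complexity of a
composite class by the complexities of its two layers. The existing proof first
removes the loss by vector contraction. It then passes from Gaussian complexity
to metric entropy by Dudley's chaining bound, splits the entropy between the
layers, returns to Gaussian complexity by Sudakov's minoration, and evaluates a
truncated integral. We show that the passage through entropy is unnecessary.
Our contributions are as follows.

First, we prove the chain rule by a direct comparison. At each scale, we cover
the loss vectors by balls and name the balls by well-separated points from the
two layers. Listing the names over $O(\log n)$ scales gives a map that shrinks
distances, on a fine net, by a factor of at most $8$. The Sudakov--Fernique
inequality then gives the chain rule. We still use nets, but there is no
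telescoping sum, maximal inequality, entropy estimate or integral.

Second, we deduce the main theorem of \citet{zhao2023} in full, in a slightly
stronger form. The only results quoted without proof are the Sudakov--Fernique
inequality and the bounded differences inequality. Both already underlie the
original argument, the former through Sudakov's minoration.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
fixes the setting. Section~\ref{sec:main} states the theorem and proves the
chain rule. Section~\ref{sec:con} concludes. Appendix~\ref{sec:pf} contains the
standard steps from the chain rule to the risk bound.

\section{RELATED WORK}
\label{sec:related}

The closest work is that of \citet{tripuraneni2020}, who introduced this
diversity framework for multi-task learning and proved a chain rule by the
Dudley--Sudakov route (their Theorem~7). \citet{zhao2023} extended it to vector
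outputs and combined it with the contraction inequality of
\citet{maurer2016vector}. We keep two things from these papers: the
decomposition of the transfer risk, and the device of covering first the
representations and then the predictors over each chosen representation. The
reduction of risk bounds to Gaussian complexity goes back to
\citet{bartlett2002}.

A second line of work proves chain rules without a logarithmic factor.
\citet{maurer2016chain} uses the majorizing measure theorem, and
\citet{chu2023} also use the Bednorz--Lata{\l}a theorem. These results measure
the outer class by averages of Lipschitz quotients or by uniform entropy
numbers, rather than by the worst-case Gaussian complexity needed here.

Our argument also draws on classical ideas. Applying Gaussian comparison to a
separated set is how Sudakov's minoration is proved. Comparison with a sum of
independent processes, one per scale, is familiar from tree constructions for
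Gaussian processes \citep{ledoux1991}. Concatenating one map per scale is
common in metric embeddings \citep{assouad1983}. Stopping at the scale given by
the width divided by $\sqrt n$ comes from the proof of the two-sided Sudakov
inequality \citep[Section~8.1]{vershynin2018}. What we have not found in
earlier work is the use of points of the two layers themselves as codewords,
which removes the need to estimate any cardinality.

\section{PRELIMINARIES}
\label{sec:prelim}

We use the setting of \citet{zhao2023}. As is customary, empirical minimizers
are assumed to exist and all quantities are assumed measurable.

\subsection{Notations and Setup}

\textbf{Notations.}
Norms are Euclidean. A set is \emph{$\eps$-separated} if its distinct points
are more than $\eps$ apart. If $A_0$ is a maximal $\eps$-separated subset of
$A$, then every point of $A$ is within $\eps$ of a point of $A_0$.

\medskip\noindent
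\textbf{Problem setup.}
Let $\cH$ be a class of representations $\R^d\to\R^r$. Let $\cF^\pre$ and
$\cF^\down$ be classes of predictors from $\R^r$ to $\R^{k-1}$ and $\R^{k'-1}$,
respectively. We observe $n$ i.i.d.\ pre-training pairs $(x_i^\pre,y_i^\pre)$
with inputs in $\cX^\pre$ and, independently, $m$ i.i.d.\ downstream pairs
$(x_i^\down,y_i^\down)$ with inputs in $\cX^\down$. For a loss $\ell$, put
\[
R_\pre(f,h)=\E\,\ell(f\circ h(x^\pre),y^\pre),\qquad
R_\down(f,h)=\E\,\ell(f\circ h(x^\down),y^\down),
\]
and let $\hat R_\pre,\hat R_\down$ be the corresponding sample averages. The
two stages of empirical risk minimization (ERM) choose
\[
(\hat f^\pre,\hat h)\in\operatorname*{arg\,min}_{f\in\cF^\pre,\;h'\in\cH}
\hat R_\pre(f,h'),\qquad
\hat f^\down\in\operatorname*{arg\,min}_{f\in\cF^\down}\hat R_\down(f,\hat h).
\]

\begin{assumption}[Realizability]\label{as:real}
For some $h\in\cH$, $f^\pre\in\cF^\pre$ and $f^\down\in\cF^\down$, the functions
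$f^\pre\circ h$ and $f^\down\circ h$ minimize the expected losses of their
respective tasks among all functions.
\end{assumption}

The \emph{transfer learning risk} is then
$\cE=R_\down(\hat f^\down,\hat h)-R_\down(f^\down,h)$.

\subsection{Task-Relatedness and Diversity}

\begin{definition}[Diversity]\label{def:div}
For $h'\in\cH$, let
\begin{align*}
d_{\cF^\pre,f^\pre}(h';h)&=\inf_{f'\in\cF^\pre}R_\pre(f',h')-R_\pre(f^\pre,h),\\
d_{\cF^\down}(h';h)&=\sup_{f}\inf_{f'\in\cF^\down}
\bigl[R_\down(f',h')-R_\down(f,h)\bigr],
\end{align*}
where $f$ ranges over the predictors in $\cF^\down$ that are optimal on top of
$h$. The \emph{diversity parameter} is the largest $\nu>0$ such that
$d_{\cF^\down}(h';h)\le d_{\cF^\pre,f^\pre}(h';h)/\nu$ for every $h'\in\cH$.
\end{definition}

About the supremum, we will use only that it includes $f=f^\down$.

\subsection{Model Complexities}

The \emph{Gaussian width} of a nonempty set $A\subset\R^N$ is
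$w(A)=\E\sup_{a\in A}\langle\gamma,a\rangle$, where $\gamma$ is a standard
Gaussian vector. For a class $\mathcal Q$ of vector-valued functions and points
$z=(z_1,\dots,z_n)$, the empirical Gaussian complexity is
\[
\hat G_n(\mathcal Q\mid z)=\tfrac1n\,
w\bigl(\{(q(z_1),\dots,q(z_n)):q\in\mathcal Q\}\bigr).
\]
The population complexity of $\cH$ and the worst-case complexity of $\cF^\pre$
are
\[
G_n(\cH)=\E\,\hat G_n(\cH\mid x_1^\pre,\dots,x_n^\pre),\qquad
\bar G_n(\cF^\pre)=\sup_{h'\in\cH,\;x_i\in\cX^\pre}
\hat G_n\bigl(\cF^\pre\mid h'(x_1),\dots,h'(x_n)\bigr).
\]
We define $\bar G_m(\cF^\down)$ in the same way, with $m$ points of $\cX^\down$.

The width increases under inclusion, and
\begin{equation}\label{eq:basic}
w(A\times A')=w(A)+w(A'),\qquad \operatorname{diam}A\le\sqrt{2\pi}\,w(A).
\end{equation}
The inequality holds because
$\E\max\{\langle\gamma,a\rangle,\langle\gamma,b\rangle\}
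=\frac12\E|\langle\gamma,a-b\rangle|=\|a-b\|/\sqrt{2\pi}$.

\begin{fact}[Sudakov--Fernique; see \citealp{chatterjee2005}, Theorem~1.1]
\label{fact:sf}
Let $u,v$ map a set $I$ into Euclidean spaces, possibly of different
dimensions. If $\|u(i)-u(j)\|\le L\|v(i)-v(j)\|$ for all $i,j\in I$, then
$w(u(I))\le L\,w(v(I))$.
\end{fact}

\begin{fact}[Bounded differences; see \citealp{boucheron2013}, Theorem~6.2 and
its proof]\label{fact:bd}
Let $U$ be a function of $n$ independent random variables that changes by at
most $c$ when any one of them is changed. Then
$\E e^{\lambda(U-\E U)}\le e^{\lambda^2nc^2/8}$ for all $\lambda\ge0$.
\end{fact}

\section{MAIN RESULTS}
\label{sec:main}

Section~\ref{sec:thm} states the risk bound and compares it with the original.
Section~\ref{sec:chain} proves the chain rule on which it rests.

\subsection{Main Theorem}
\label{sec:thm}

\begin{assumption}[Regularity Conditions]\label{as:reg}
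The pre-training loss satisfies $|\ell|\le B^\pre$ and is $L^\pre$-Lipschitz in
its first argument. The downstream loss satisfies the same conditions with
constants $B^\down$ and $L^\down$. Every $f\in\cF^\pre$ is
$L(\cF^\pre)$-Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:real} and~\ref{as:reg} hold, and let
$\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{align*}
\cE\le{}&\frac1\nu\left\{11L^\pre\log_2(4n)
\bigl[L(\cF^\pre)G_n(\cH)+\bar G_n(\cF^\pre)\bigr]
+3B^\pre\sqrt{\frac{\log(1/\delta)}{n}}\right\}\\
&+3L^\down\bar G_m(\cF^\down)+3B^\down\sqrt{\frac{\log(1/\delta)}{m}}.
\end{align*}
\end{theorem}

Theorem~4.2 of \citet{zhao2023} is this bound up to a universal constant, with
$\log n$ in place of $\log_2(4n)$ and with an additional term
$L^\pre\sqrt k\,D_{\cX^\pre}/n^2$ inside the braces. It further assumes that
predictions are bounded, with $D_{\cX^\pre}$ bounding their norm in
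pre-training. Since $\log_2(4n)\le3\log_2n$ for $n\ge2$,
Theorem~\ref{thm:main} implies their theorem without that term or that
assumption. The degenerate case $n=1$ of their statement is covered at the end
of Appendix~\ref{sec:pf}.

\citet{zhao2023} go on to specialize their theorem to the cross-entropy loss,
using a separate estimate of $\nu$ by a least singular value. That estimate is
not part of the main theorem, and we neither use nor reprove it.

\subsection{Why Does the Complexity Split between the Layers?}
\label{sec:chain}

For a family $\Phi$ of maps on a set $T$, call
$\Phi(t)=\{\phi(t):\phi\in\Phi\}$ the \emph{fiber} over $t$, and let $\Phi(T)$
be the union of the fibers. In the application, a point of $T$ lists the values
of a representation on the sample, and each $\phi$ applies a predictor and then
the loss.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $T\subset\R^N$ be nonempty, and let $\Phi$ be a nonempty family of
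$L$-Lipschitz maps $T\to\R^n$. Then
\[
w(\Phi(T))\le4\log_2(4n)\Bigl[L\,w(T)+\sup_{t\in T}w(\Phi(t))\Bigr].
\]
\end{lemma}

\begin{proof}
If $L=0$, all fibers coincide and the claim is clear. Otherwise, rescale $T$ so
that $L=1$. Write $S=\Phi(T)$ and $M=w(T)+\sup_t w(\Phi(t))$. We have
$\|\phi(t)-\psi(s)\|\le\|\phi(t)-\psi(t)\|+\|t-s\|$ for $\phi,\psi\in\Phi$, so
\eqref{eq:basic} gives $\operatorname{diam}S\le4M$. We may thus assume
$0<M<\infty$, and then $T$ and $S$ are bounded.

\medskip\noindent
\emph{Step 1: a code for one scale.}
For each $\eps>0$ we construct a map $c:S\to\R^N\times\R^n$ such that
\begin{equation}\label{eq:code}
w(c(S))\le M,\qquad\text{and}\qquad
\|a-b\|>4\eps\ \Longrightarrow\ \|c(a)-c(b)\|>\eps.
\end{equation}
Let $P$ be a maximal $\eps$-separated subset of $T$. Among all
$\eps$-separated sets that lie in a single fiber, let $Q$ have the largest
cardinality. It exists because $S$ is bounded. By the choice of $Q$, every
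fiber is covered by $|Q|$ closed balls of radius $\eps$. Every $\phi(t)\in S$
is within $\eps$ of $\phi(p)\in\Phi(p)$ for some $p\in P$. Hence $S$ is covered
by $|P||Q|$ closed balls of radius $2\eps$.

Name these balls, in any order, by the points of $P\times Q$, and let $c(a)$ be
the name of a ball containing $a$. Points more than $4\eps$ apart get different
names, and $P\times Q$ is $\eps$-separated. Moreover,
$w(c(S))\le w(P)+w(Q)\le M$. This proves \eqref{eq:code}.

\medskip\noindent
\emph{Step 2: comparison.}
Put $\eps_j=2^{-j}M$ and $J=\lfloor\frac12\log_2n\rfloor$. Let $c_j$ be the code
for the scale $\eps_j$, and let $C=(c_1,\dots,c_J)$. Take a maximal
$4\eps_J$-separated subset $S_0$ of $S$. The distance between distinct
$a,b\in S_0$ lies in $(4\eps_J,4\eps_0]$, and so it lies in $(4\eps_j,8\eps_j]$
for some $1\le j\le J$. By \eqref{eq:code},
\[
\|a-b\|\le8\eps_j<8\|c_j(a)-c_j(b)\|\le8\|C(a)-C(b)\|.
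\]
Fact~\ref{fact:sf} and \eqref{eq:basic} now give
\[
w(S_0)\le8\,w(C(S_0))\le8\sum_{j=1}^Jw(c_j(S))\le8JM.
\]
(If $J=0$, then $S_0$ is a single point and $w(S_0)=0$.) Finally, every point
of $S$ is within $4\eps_J$ of $S_0$, and $\E\|\gamma\|\le\sqrt n<2^{J+1}$.
Therefore
\[
w(S)\le w(S_0)+4\eps_J\sqrt n\le8JM+8M\le4\log_2(4n)\,M.\qedhere
\]
\end{proof}

\section{CONCLUSION AND FUTURE WORK}
\label{sec:con}

The transfer bound of \citet{zhao2023} follows from Gaussian comparison and the
standard analysis of ERM. Its logarithmic factor counts the scales in the code,
each of which costs at most the sum of the widths of the two layers.

\paragraph{Future work.}
We make no claim that this factor is optimal. It would be interesting to know
whether sharing codewords across scales gives an equally short proof of a
sharper bound. One may also ask whether the same method yields the log-free
chain rule of \citet{maurer2016chain} without majorizing measures.

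\appendix
\section{TECHNICAL PROOFS}
\label{sec:pf}

We apply one standard ERM bound to each stage and then join the stages through
$\nu$. Working with exponential moments avoids a union bound, and so gives
$\log(1/\delta)$ for every $\delta\in(0,1)$.

\begin{lemma}\label{lem:erm}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$ and empirical measure $\mu_n$.
Let $\cU$ be a class of functions with values in $[-B,B]$, and let $\hat u$
minimize $\mu_nu$ over $\cU$. Put
$W=\frac1n\E\,w(\{(u(Z_1),\dots,u(Z_n)):u\in\cU\})$. Then, for $\lambda\ge0$,
\[
\E\exp\Bigl(\lambda\bigl[\mu\hat u-\inf_{u\in\cU}\mu u\bigr]\Bigr)
\le\exp\bigl(\lambda\sqrt{2\pi}\,W+2\lambda^2B^2/n\bigr).
\]
\end{lemma}

\begin{proof}
Fix $u_0\in\cU$. Since $\mu_n\hat u\le\mu_nu_0$, we have
$\mu\hat u-\mu u_0\le U:=\sup_u(\mu-\mu_n)(u-u_0)$. Let $(Z_i')$ be an
independent copy of the sample, and let $(\sigma_i)$ be independent uniform
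signs. By Jensen's inequality and symmetry,
\[
\E U=\E\sup_u(\mu-\mu_n)u
\le\frac1n\E\sup_u\sum_i\sigma_i\bigl(u(Z_i')-u(Z_i)\bigr)
\le\frac2n\E\sup_u\sum_i\sigma_iu(Z_i)\le\sqrt{2\pi}\,W.
\]
The last step writes $\gamma_i=\sigma_i|\gamma_i|$ and applies Jensen's
inequality to the $|\gamma_i|$, which have mean $\sqrt{2/\pi}$. Changing one
$Z_i$ changes $U$ by at most $4B/n$. Apply Fact~\ref{fact:bd}, and let
$\mu u_0$ tend to $\inf_u\mu u$.
\end{proof}

\paragraph{Pre-training.}
Fix the pre-training sample, and apply Lemma~\ref{lem:chain} to
\[
T=\bigl\{(h'(x_i^\pre))_{i\le n}:h'\in\cH\bigr\},\qquad
\Phi=\bigl\{t\mapsto(\ell(f(t_i),y_i^\pre))_{i\le n}:f\in\cF^\pre\bigr\}.
\]
The maps in $\Phi$ are $L^\pre L(\cF^\pre)$-Lipschitz, and $\Phi(T)$ is the set
of all loss vectors. By definition, $\E\,w(T)=nG_n(\cH)$. Each fiber $\Phi(t)$
is an $L^\pre$-Lipschitz image of $\{(f(t_i))_{i\le n}:f\in\cF^\pre\}$, so
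Fact~\ref{fact:sf} gives $w(\Phi(t))\le nL^\pre\bar G_n(\cF^\pre)$. Let
$\cE_\pre=R_\pre(\hat f^\pre,\hat h)-R_\pre(f^\pre,h)$. Since
$4\sqrt{2\pi}<11$, Lemma~\ref{lem:erm} yields, for $\lambda\ge0$,
\begin{equation}\label{eq:pre}
\E e^{\lambda\cE_\pre}\le e^{\lambda A_\pre+2\lambda^2(B^\pre)^2/n},\qquad
A_\pre=11L^\pre\log_2(4n)\bigl[L(\cF^\pre)G_n(\cH)+\bar G_n(\cF^\pre)\bigr].
\end{equation}

\paragraph{Downstream learning.}
Condition on the pre-training stage, which fixes $\hat h$. By
Fact~\ref{fact:sf}, the downstream loss vectors of the functions
$f\circ\hat h$, $f\in\cF^\down$, form a set of width at most
$mL^\down\bar G_m(\cF^\down)$. Let
$\cE_\down=R_\down(\hat f^\down,\hat h)-\inf_{f\in\cF^\down}R_\down(f,\hat h)$.
Lemma~\ref{lem:erm} yields, for $\lambda\ge0$,
\begin{equation}\label{eq:down}
\E\bigl[e^{\lambda\cE_\down}\mid\text{pre-training}\bigr]
\le e^{\lambda A_\down+2\lambda^2(B^\down)^2/m},\qquad
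A_\down=3L^\down\bar G_m(\cF^\down).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Definition~\ref{def:div},
\[
\cE\le\cE_\down+d_{\cF^\down}(\hat h;h)
\le\cE_\down+\frac{d_{\cF^\pre,f^\pre}(\hat h;h)}{\nu}
\le\cE_\down+\frac{\cE_\pre}{\nu}.
\]
Apply \eqref{eq:down}, and then \eqref{eq:pre} with $\lambda/\nu$ in place of
$\lambda$. This gives
\[
\E e^{\lambda\cE}\le e^{\lambda A+2\lambda^2\beta^2},\qquad
A=\frac{A_\pre}{\nu}+A_\down,\qquad
\beta=\frac{B^\pre}{\nu\sqrt n}+\frac{B^\down}{\sqrt m}.
\]
We may assume $\beta>0$, since otherwise the losses vanish. Markov's inequality
with $\lambda=s/(4\beta^2)$ gives $\Pr(\cE>A+s)\le e^{-s^2/(8\beta^2)}$ for
$s>0$. Take $s=3\beta\sqrt{\log(1/\delta)}$. \qed

\paragraph{The case $n=1$ of the original statement.}
If the pre-training predictions have norm at most $D_{\cX^\pre}$, then
$\cE_\pre\le2L^\pre D_{\cX^\pre}$ always. So \eqref{eq:pre} also holds with
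$A_\pre=2L^\pre D_{\cX^\pre}$. For $n=1$ this is at most twice the term
$L^\pre\sqrt k\,D_{\cX^\pre}/n^2$ of \citet{zhao2023}, and the preceding
paragraph gives their bound.

\end{document}
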